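# Theory Discovery over Uncountably Many Possible Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osherson and Weinstein characterized the solvable problems of theory discovery when there are countably many possible worlds. Kelly and Glymour extended the characterization to quantified data and asked about uncountable collections. We determine exactly how far it holds, for countable structures and for theorists who need not be computable. It is correct for every collection of fewer than 𝔮₁ worlds, where 𝔮₁ is the least size of a second-countable T₁ space with a subset that is not F_σ. It fails at 𝔮₁, for Πₙ data at every level n, in every language that is not simple in Kelly and Glymour's sense. Whether it holds for ℵ₁ worlds is therefore independent of ZFC. We also find the exact bounds for two restricted kinds of problem, one of which has closed universal laws in the data. Finally, we relate the bound to the pseudo-intersection and evasion numbers by proving that 𝔭 = min(𝔮₁, 𝔢).

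## 1. Introduction: Induction and Enumeration

One familiar recipe for converging to the truth is to list the possibilities and to believe the first one that fits the evidence. The recipe depends on the list. Each possibility has only finitely many predecessors, so the theorist has only finitely many rivals to eliminate.

Suppose now that the possibilities are too many to list, but that any countably many of them pose a solvable problem. Suppose even that, of any two possible worlds, each obeys a law that the data would refute in the other. Can the whole problem still be unsolvable? If so, the obstacle involves uncountably many worlds at once, and we should like to know how many it takes.

One might guess that trouble begins as soon as enumeration becomes impossible, at ℵ₁. One might also guess that it begins only at the cardinality of the continuum. We shall see that neither guess is provable from the usual axioms of set theory. The number can nonetheless be identified exactly.

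## 2. Induction without an Enumeration

Kelly and Glymour [12] base their negative results about quantified data on a condition due to Osherson and Weinstein [15]. The condition is always necessary for reliable discovery. It is sufficient when the collection of worlds is countable (Theorem OW1 of [12]). Among their open questions, Kelly and Glymour ask for a characterization that covers uncountable collections.

Later work supplied characterizations of a different kind. Kelly [11] gives them in terms of the Borel hierarchy, Martin and Osherson [13] in terms of "tip-offs", and Baltag, Gierasimczuk and Smets [1] in terms of countable refinements by locally closed sets. Each requires a countable family of sets that covers the whole problem. For the models of a first-order theory, Osherson, Stob and Weinstein [14] give a syntactic criterion. The Osherson–Weinstein condition, by contrast, is checked one world at a time. To our knowledge, the size at which it stops being sufficient has not been determined.

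For every non-simple language and every n, we obtain the following least sizes of an unsolvable problem.

| Problems considered | Data | Least size |
|---|---|---|
| The Osherson–Weinstein condition holds | Πₙ | 𝔮₁ |
| It holds, and the hypothesis fails in only countably many worlds | Πₙ | 𝔟 |
| The worlds have pairwise incomparable Πₙ₊₁ theories | Πₙ | 𝔮₁ |
| The worlds have pairwise incomparable Πₙ₊₁ theories | Πₙ and closed Πₙ₊₁ | 𝔮₀ |

The cardinal 𝔮₁ was introduced by Banakh and Bazylevych [2] for topological purposes, and is studied further by Rodrigues [16]. For the older cardinal 𝔮₀, see [7] and [3]. Independence from ZFC has appeared before in statistical learning, in the work of Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [4]. Their result concerns a different criterion of success and rests on sample compression.

## 3. Formal Preliminaries

### 3.1. Languages

Let L be a countable first-order language with at least one predicate, which may be identity. We identify formulas that differ only in the names of bound variables. Πₙ and Σₙ are the usual prefix classes of L, taken up to logical equivalence and with free variables allowed. An *n-law* is a closed Πₙ₊₁ formula. We write Πₙ⁺ for Πₙ together with the n-laws.

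An *evidence language* is a set E of formulas with two properties. It is closed under substitution of variables for free variables. Also, each element of each structure satisfies some member of E with exactly one free variable. The literals, Πₙ and Πₙ⁺ are examples. An *hypothesis language* H is any set of sentences.

L is *non-simple* if it has one of the following:

1. a non-logical predicate of arity at least two;
2. identity and a function symbol of positive arity;
3. a unary predicate and a function symbol of arity at least two.

In the remaining languages, complete theories can be discovered from quantifier-free data with no background knowledge ([12], Proposition KG2). They have no unsolvable problems of the kinds in the table.

### 3.2. Worlds, Data and Identification

A *world* is a countable L-structure. An assignment is *complete* for a world ℜ if it maps the variables onto the domain of ℜ. An *environment* for ℜ is an ω-sequence whose range is {e ∈ E : ℜ ⊨ e[g]}, for some complete g.

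A *theorist* is any function θ from finite data sequences to decidable subsets of H. Say that θ(σ) is *right about s in ℜ* if θ(σ) ⊨ s just in case ℜ ⊨ s.

For a collection K of worlds, AE(E,H,K) means that some theorist has the following property. For each ℜ ∈ K, each environment for ℜ and each s ∈ H, the theorist is right about s in ℜ on all but finitely many initial segments. We then call the problem *solvable*.

### 3.3. The Osherson–Weinstein Condition

We treat a finite data sequence as a conjunction when convenient. For a finite tuple **d** in ℜ, let tp(ℜ,**d**) be the set of formulas ∃**y** τ(**x**,**y**) true of **d**, where τ is a finite conjunction of members of E.

> OW(E,s,K) holds if, for each ℜ ∈ K, there are a finite data sequence σ(**x**) and a tuple **d** with ℜ ⊨ σ(**d**) such that: whenever ℜ′ ∈ K disagrees with ℜ about s and ℜ′ ⊨ σ(**d**′), we have tp(ℜ′,**d**′) ⊈ tp(ℜ,**d**).

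This is the condition of [12], Section 5, imposed on both s and ¬s. We have only replaced extensions of assignments by existential quantifiers.

Call K *n-separated* if, for any distinct ℜ, ℜ′ ∈ K, some n-law is true in ℜ and false in ℜ′. The negation of such a law is equivalent to the existential closure of a Πₙ formula. So an n-separated K satisfies OW(Πₙ,s,K) for every s, with σ and **d** empty.

### 3.4. Cardinals

A topological space is a *Q-space* if each of its subsets is F_σ, that is, a countable union of closed sets.

- 𝔮₁ is the least size of a second-countable T₁ space that is not a Q-space.
- 𝔮₀ is the least size of a subspace of 2^ω that is not a Q-space.
- 𝔟 is the least size of a subset of ω^ω that no single function eventually dominates.
- 𝔭 is the least size of a family of subsets of ω whose finite intersections are infinite, but which has no *pseudo-intersection*: no infinite set is almost included in every member.

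We use the following published bounds ([2], Proposition 9; [3], Theorem 2), where 𝔠 = 2^ℵ₀:

> ℵ₁ ≤ 𝔭 ≤ 𝔮₁ ≤ 𝔮₀ ≤ 𝔟 ≤ 𝔠.

Martin's Axiom implies 𝔭 = 𝔠. If 2^ℵ₀ < 2^ℵ₁, then 𝔮₀ = ℵ₁, by counting F_σ sets.

## 4. Basic Relations

The first fact is the locking argument of Blum and Blum [6], in the form used in [15].

**L1** Suppose θ witnesses AE(E,H,K). Let ℜ ∈ K and s ∈ H. Then there is a *locking pair*: a finite data sequence σ and an assignment g to its free variables such that ℜ ⊨ σ[g], and θ(στ) is right about s in ℜ whenever ℜ ⊨ τ[g′] for some g′ ⊇ g. Consequently OW(E,s,K) holds.

*Proof:* Suppose there is no locking pair. We build a data sequence and an assignment in finite steps. At step m, first extend both so that θ errs about s. Next give the mth variable a value if it has none, name the mth element, and append true data mentioning any new variables. Finally append the true formulas among the first m members of E whose variables have values. In the limit we have an environment for ℜ on which θ errs infinitely often, which is impossible.

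Now let (σ,g) be a locking pair, with g(**x**) = **d**. Suppose ℜ′ ∈ K, ℜ′ ⊨ σ(**d**′) and tp(ℜ′,**d**′) ⊆ tp(ℜ,**d**). Extend **x** ↦ **d**′ to a complete assignment, and take a corresponding environment for ℜ′ that begins with σ. Each finite part of it is satisfiable in ℜ over g. So θ converges on it to the truth value of s in ℜ. Hence ℜ and ℜ′ agree about s. □

**L2** If OW(E,s,K′) holds for every countable K′ ⊆ K, then OW(E,s,K) holds.

*Proof:* Suppose the condition fails at ℜ. There are only countably many pairs (σ,**d**) with ℜ ⊨ σ(**d**). For each, choose a world that defeats it. These worlds and ℜ form a countable subcollection on which the condition fails. □

Next we put 𝔮₁ into a form suited to inquiry. Let A and B be families of subsets of a countable set.

- A *mimics* a set b if each finite subset of b is included in some member of A.
- (A,B) is *proper* if no member of B is included in a member of A.
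- (A,B) is *tame* if A is a countable union of families Aᵢ, none of which mimics a member of B.
- (A,B) is *locally tame* if A is a countable union of families Aᵢ, each with a finite set Fᵢ included in all its members, such that Aᵢ mimics no member of B that includes Fᵢ.

Tameness is what we shall need to build a theorist. A theorist gives back only local tameness. The following construction bridges the difference.

**L3** For each proper pair (A,B) there are disjoint families A\*, B\* such that:

1. no member of A\* ∪ B\* includes another;
2. |A\*| = |A| and |B\*| ≤ |B| + ℵ₀;
3. if (A\*,B\*) is locally tame, then (A,B) is tame.

*Proof:* We may assume the underlying set is ω. Let N consist of three disjoint copies of ω, and write its subsets as u ⊕ v ⊕ w. Choose pairwise almost disjoint, infinite, co-infinite sets c(a) for a ∈ A, and c(b,F) for b ∈ B and finite F ⊆ N. This is possible because there are almost disjoint families of size 𝔠. Define

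> a\* = a ⊕ c(a) ⊕ ω,
>
> b\*(F) = (b ⊕ ∅ ⊕ c(b,F)) ∪ F.

Let A\* and B\* collect these sets.

The second coordinate shows that a\* is included in no other member of A\* ∪ B\*. The first shows that b\*(F) is included in no member of A\*. The third shows that it is included in no other member of B\*. This gives disjointness and (1), and (2) is clear.

For (3), let the families A\*ᵢ and sets Fᵢ witness local tameness. Put Aᵢ = {a : a\* ∈ A\*ᵢ}, and suppose Aᵢ mimics some b ∈ B. Each finite subset of b\*(Fᵢ) lies within (G ⊕ ∅ ⊕ ω) ∪ Fᵢ for some finite G ⊆ b. It therefore lies within a\* for any a ∈ Aᵢ that includes G. So A\*ᵢ mimics b\*(Fᵢ), which includes Fᵢ. This is a contradiction. □

**L4** 𝔮₁ is the least value of |A ∪ B| for a proper pair that is not tame.

*Proof:* Let (A,B) be proper, with |A ∪ B| < 𝔮₁. Give X = A\* ∪ B\* the topology with basic open sets {u ∈ X : F ⊆ u}, for finite F. This space is second-countable, and it is T₁ by L3(1). A point lies in the closure of a family just in case the family mimics it. Since |X| < 𝔮₁, the set A\* is F_σ. Thus (A\*,B\*) is locally tame with every Fᵢ empty, and (A,B) is tame.

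Conversely, let X be a T₁ space of size 𝔮₁ with base U₀, U₁, …, and let Y ⊆ X not be F_σ. Represent each point x by {k : x ∈ Uₖ}. Let A represent Y, and let B represent its complement. The pair is proper because X is T₁. Mimicry again corresponds to closure, so tameness would make Y an F_σ set. □

## 5. The Threshold Theorem

The next two results together make up the *threshold theorem*. We begin with the positive half.

**Theorem 1:** Let E be an evidence language, H an hypothesis language, and K a collection of fewer than 𝔮₁ worlds. The following are equivalent.

1. AE(E,H,K).
2. AE(E,H,K′) for every countable K′ ⊆ K.
3. OW(E,s,K) for every s ∈ H.

The theorist cannot list the worlds, so it lists groups of worlds. It stays with a group as long as some member could account for what has been seen. This is the usual way to exploit a countable cover (compare [1], [13]). The danger is that a group might account for every finite part of the data although no single member accounts for all of it. L4 lets us choose the groups so that this never leads to a wrong answer.

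*Proof of Theorem 1:* Clearly (1) implies (2). By L1 and L2, (2) implies (3). Assume (3), and first fix a single s ∈ H.

For each ℜ ∈ K, choose σ_ℜ and **d**_ℜ as in the condition. For each finite data sequence σ and truth value v, define

> A(σ,v) = {tp(ℜ,**d**_ℜ) : ℜ ∈ K, σ_ℜ = σ, and s has value v in ℜ},
>
> B(σ,v) = {tp(ℜ′,**d**′) : ℜ′ ∈ K, ℜ′ ⊨ σ(**d**′), and s does not have value v in ℜ′}.

These are families of subsets of a countable set of formulas. They have size at most |K| + ℵ₀ < 𝔮₁, and the condition says that they form a proper pair. By L4, A(σ,v) is a union of families A(σ,v,i), for i ∈ ω, none of which mimics a member of B(σ,v).

A *candidate* is a quadruple (σ,v,i,**z**), where **z** is a tuple of variables to be substituted for the free variables of σ. Fix an enumeration of the candidates, and one of the formulas of L.

For a data sequence ε of length m, let tp(ε,**z**) consist of those formulas ∃**y** τ(**x**,**y**), among the first m, such that all conjuncts of τ(**z**,**w**) occur in ε for some variables **w**. Call the candidate *live at ε* if:

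- all members of σ(**z**) occur in ε; and
- tp(ε,**z**) is included in some member of A(σ,v,i).

Guess the value v of the first live candidate. Guess arbitrarily if there is none.

Consider an environment for ℜ ∈ K with complete assignment g. Since g is onto and E is closed under substitution, the finite sets tp(ε,**z**) increase to tp(ℜ,g(**z**)). Call a candidate *permanent* if ℜ ⊨ σ(g(**z**)) and A(σ,v,i) mimics tp(ℜ,g(**z**)). A permanent candidate is live from some stage on. Any other candidate is live only finitely often.

Every permanent candidate has the correct v, since otherwise A(σ,v,i) would mimic a member of B(σ,v). There is a permanent candidate: take σ_ℜ, the correct v, a group containing tp(ℜ,**d**_ℜ), and variables naming **d**_ℜ. Eventually the first permanent candidate is the first live one. So the guesses converge to the truth value of s.

It remains to combine the guesses, as in [15]. Enumerate H as s₁, s₂, …. At stage m, let tᵢ be sᵢ or ¬sᵢ according to the current guess. Take the greatest k ≤ m for which t₁, …, tₖ are jointly satisfiable. Conjecture those sᵢ, with i ≤ k, that are guessed true.

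For each j, the first j guesses are eventually correct, and from then on k ≥ j. If sⱼ is true, the conjecture contains it. If sⱼ is false, the conjecture is consistent with ¬sⱼ. □

The bound cannot be raised, however many quantifier alternations the data contain.

**Theorem 2:** Let L be non-simple and n ≥ 0. There are a sentence s ∈ Πₙ₊₂ and an n-separated collection K of exactly 𝔮₁ worlds such that not AE(Πₙ,{s},K). In particular, OW(Πₙ,s,K) holds although the problem is unsolvable.

We write a set of numbers into a world so that Πₙ data reveal the members of the set, but never certify that a number is absent. A separate part of the world decides s, and no finite amount of data gives that part away. The locking pairs of a successful theorist then sort the sets into countably many groups that witness local tameness.

*Proof of Theorem 2:* We first describe the worlds, and then prove two lemmas.

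**Trees.** We use back-and-forth trees of a kind familiar in computable model theory (see [10]).

- T(0,0) is a root alone, and T(0,1) adds one child.
- T(m+1,0) is a root with ℵ₀ children, each heading a copy of T(m,1).
- T(m+1,1) adds to T(m+1,0) one further child, heading a copy of T(m,0).

Thus T(m,0) ⊆ T(m,1) for every m.

**Worlds.** Each world has a domain carrying a unary function f. Let p₀, p₁, … be the odd primes. The component Cₖ(T) consists of an f-cycle of length pₖ and a disjoint copy of the tree T. The function f sends the root to a fixed point of reference on the cycle, and sends every other node of T to its parent.

For u ⊆ ω, let u(k) be 1 if k ∈ u and 0 otherwise. For i ∈ {0,1}, let Wⁱ(u) be the disjoint union of:

- a two-element cycle {o, o′};
- the component C₀(T(n+1,i));
- the components Cₖ₊₁(T(n,u(k))), for k ∈ ω.

We regard all these as substructures of the one countable structure W¹(ω). Each finite subset of Wⁱ(u) lies in Wⁱ(F) for some finite F ⊆ u.

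We interpret L so that an atomic formula ρ(x,y) expresses f(x) = y. Choose one applicable clause in the definition of non-simplicity, with predicate P or function symbol γ.

1. Let P hold just when f maps its first argument to its second. Take ρ to be P(x,y,…,y).
2. Let γ apply f to its first argument. Take ρ to be γ(x,…,x) = y.
3. Let P hold only of o′. Let γ have value o′ when f maps its first argument to its second, and value o otherwise. Take ρ to be P(γ(x,y,…,y)).

All other non-logical predicates are empty. All other function symbols and constants have value o. In each case, an injection that commutes with f and fixes o and o′ is an embedding of L-structures.

**Sentences.** Define

> χ₀(x) = ∃y ρ(y,x),
>
> χₘ₊₁(x) = ∃y [ρ(y,x) & ¬χₘ(y)].

By induction, χₘ is Σₘ₊₁, and it holds at the root of a copy of T(m,i) just in case i = 1. With p = pₖ, let rootₖ(x) be

> ∃y₁…∃yₚ [ρ(y₁,y₂) & … & ρ(yₚ₋₁,yₚ) & ρ(yₚ,y₁) & ρ(x,y₃) & ¬ρ(y₁,x)].

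Only one cycle has length dividing p, so the witnesses run around that cycle. The last two conjuncts say that x maps into the cycle without lying on it. Hence rootₖ defines the root in component k. Put

> s = ∀x [root₀(x) → ¬χₙ₊₁(x)],
>
> λₖ = ∀x [rootₖ₊₁(x) → ¬χₙ(x)].

Then s is Πₙ₊₂, and it holds in Wⁱ(u) just in case i = 0. Each λₖ is an n-law, and it holds in Wⁱ(u) just in case k ∉ u.

**Embeddings.** An embedding of trees is an injection that preserves the root and the parent function. An embedding of our worlds is an injection that commutes with f and fixes o and o′. Every embedding is a *0-embedding*. An embedding j : M → M′ is an *(m+1)-embedding* if, for each finite Z ⊆ M, there is an m-embedding j′ : M′ → M such that j′∘j is the identity on Z.

**Lemma 1:**

(a) An m-embedding of worlds preserves the truth and the falsity of Πₘ formulas.

(b) If u ⊆ v, the inclusion W¹(u) → W¹(v) is an n-embedding.

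(c) If u ⊆ v and Z ⊆ W⁰(u) is finite, some n-embedding W¹(u) → W⁰(v) fixes Z pointwise.

(d) The inclusion W⁰(u) → W¹(u) is an (n+1)-embedding.

*Proof of lemma:* Part (a) is clear for m = 0. Let j : M → M′ be an (m+1)-embedding. Given a tuple **d** in M, choose an m-embedding j′ with j′j**d** = **d**. Applying the induction hypothesis to j′, we see that **d** and j**d** satisfy the same Πₘ formulas. Since this holds for every tuple, j preserves the truth of Σₘ₊₁ formulas. Conversely, if M′ ⊨ ψ(j**d**,**c**) with ψ ∈ Πₘ, then M ⊨ ψ(**d**,j′**c**). So j preserves the falsity of Σₘ₊₁ formulas as well. This proves (a).

Isomorphisms are m-embeddings for every m. Moreover, m-embeddings can be assembled from pieces in two ways:

- A map of trees is an m-embedding if it matches the children of the two roots bijectively and is an m-embedding on each of their subtrees.
- A map of worlds is an m-embedding if it is the identity on the cycles and an m-embedding on each attached tree.

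Both claims follow by induction on m, by choosing the reverse maps piece by piece.

We now show that the inclusion T(m,0) → T(m,1) is an m-embedding. The case m = 0 is clear. Let Z ⊆ T(m+1,0) be finite. Match the children of the root of T(m+1,1) bijectively with those of the root of T(m+1,0), fixing the finitely many whose subtrees meet Z. Use the identity on those subtrees, and isomorphisms on the other copies of T(m,1). On the single copy of T(m,0), use its inclusion into a copy of T(m,1), which is an m-embedding by induction. The assembled map is an m-embedding T(m+1,1) → T(m+1,0) that fixes Z, as required.

Parts (b) and (d) follow by assembling inclusions. For (c), use the reverse map just constructed, with m = n, on component 0. Use inclusions on the other components. □

For disjoint families A, B of subsets of ω, define

> K(A,B) = {W⁰(a) : a ∈ A} ∪ {W¹(b) : b ∈ B}.

**Lemma 2:** If AE(Πₙ,{s},K(A,B)), then (A,B) is locally tame.

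*Proof of lemma:* Let θ solve the problem. For each a ∈ A, choose a locking pair (σ,g) for W⁰(a), and a finite F ⊆ a with rng(g) ⊆ W⁰(F). Only countably many triples (σ,g,F) are possible, since g is a finite map into W¹(ω). Group the members of A by their triples.

Let A′ be a nonempty group, with triple (σ,g,F). Suppose it mimics some b ∈ B with F ⊆ b. We show that θ fails in W¹(b).

Take any a ∈ A′. Since W⁰(a) ⊨ σ[g], parts (a) and (c) of Lemma 1 give W¹(F) ⊨ σ[g]. Part (b) then gives W¹(b) ⊨ σ[g]. Extend g to a complete assignment h for W¹(b), and take a corresponding environment that begins with σ.

Let στ be an initial segment of this environment. Restrict h to the free variables of στ, and choose a finite G, with F ⊆ G ⊆ b, such that its values lie in W¹(G). By part (b), W¹(G) ⊨ τ[h]. Since A′ mimics b, some a′ ∈ A′ includes G. By part (c), there is an n-embedding j : W¹(G) → W⁰(a′) that fixes rng(g). Then W⁰(a′) ⊨ τ[j∘h], and j∘h extends g.

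But (σ,g) is a locking pair for W⁰(a′), so θ(στ) ⊨ s. This holds for every initial segment στ, although s is false in W¹(b). □

*Proof of theorem resumed:* By L4, take a proper pair (A,B) of size 𝔮₁ that is not tame. Form (A\*,B\*) as in L3, identify N with ω, and let K = K(A\*,B\*).

If u and v are distinct members of A\* ∪ B\*, there is some k ∈ v − u. Then λₖ is true in the world built from u and false in the world built from v. So K is n-separated.

By L3, (A\*,B\*) is not locally tame. By Lemma 2, not AE(Πₙ,{s},K). Finally, |K| ≤ 𝔮₁ by construction, and Theorem 1 excludes |K| < 𝔮₁. □

We obtain the following for every non-simple L and every n.

- **Cor. 2.1:** 𝔮₁ is the least size of a problem that is unsolvable from Πₙ data although all its countable subproblems are solvable.
- **Cor. 2.2:** The Osherson–Weinstein condition characterizes solvability from Πₙ data for all collections of at most κ worlds if and only if κ < 𝔮₁.
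- **Cor. 2.3:** If ZFC is consistent, it does not decide whether that characterization holds for all collections of ℵ₁ worlds. It holds under Martin's Axiom with 𝔠 > ℵ₁. It fails if 2^ℵ₀ < 2^ℵ₁, and in particular under the continuum hypothesis.

### 5.1. Discussion

The hypothesis in Theorem 2 lies as low in the prefix hierarchy as it can. Every Πₙ₊₁ sentence can be decided in the limit from Πₙ data over all worlds ([12], Theorem 1). Hence so can every Boolean combination of such sentences.

The change at the threshold is abrupt. In the collection of Theorem 2, a single sentence defeats every theorist. Yet on each subcollection of smaller cardinality, Theorem 1 supplies a theorist that discovers the complete first-order theory of the actual world.

## 6. Restricted Problems

The threshold can depend on the kind of problem. Suppose first that one side of the question can be listed.

**Theorem 3:**

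1. Let E be an evidence language. Suppose |K| < 𝔟, and s is false in only countably many members of K. Then OW(E,s,K) implies AE(E,{s},K).
2. For each non-simple L and each n, this implication fails for E = Πₙ, some s ∈ Πₙ₊₂, and some n-separated K of size 𝔟 in which s is false in only countably many worlds.

*Proof:* (1) We need only show that the pairs in the proof of Theorem 1 are still tame. Each is a proper pair (A,B) in which either A is countable, or B is countable and |A| < 𝔟. In the first case, divide A into singletons.

In the second case, take the underlying set to be ω. We may assume B is nonempty, and list it as b₀, b₁, …. For a ∈ A, let hₐ(j) = min(bⱼ − a). One function eventually dominates all the hₐ. Its finite modifications d₀, d₁, … have the property that each hₐ is everywhere bounded by some dᵢ. Let Aᵢ = {a : hₐ ≤ dᵢ}. No member of Aᵢ includes bⱼ ∩ [0,dᵢ(j)], so Aᵢ does not mimic bⱼ.

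(2) Work with subsets of ω × ω. Let B consist of the columns {j} × ω. Let A consist of the sets {(j,k) : k < h(j)}, where h ranges over an unbounded family of size 𝔟. The pair is proper. A subfamily of A that mimics no column comes from a pointwise bounded set of functions. A countable union of such sets is eventually dominated by one function, so the pair is not tame. As in Theorem 2, K(A\*,B\*) is n-separated and unsolvable. It has size 𝔟, and B\* is countable. □

Kelly and Glymour also ask whether laws without free variables are useful as data. Their Theorem 3 gives a problem for which they are. We can say exactly when such laws begin to matter for separated problems, and when they cease to suffice.

**Theorem 4:** Let n ≥ 0.

1. If K is n-separated and |K| < 𝔮₀, then AE(Πₙ⁺,H,K) for every H.
2. If L is non-simple, there are s ∈ Πₙ₊₂ and an n-separated K of size 𝔮₀ such that not AE(Πₙ⁺,{s},K).
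3. If L is non-simple, 𝔮₁ is the least size of an n-separated problem that is solvable from Πₙ⁺ data but not from Πₙ data.

With Πₙ data, a false law is eventually refuted, but a true one may never be confirmed. With Πₙ⁺ data, every law is eventually settled. The space of theories then carries the Cantor topology, and 𝔮₀ takes the place of 𝔮₁.

*Proof:* (1) Enumerate the n-laws, and represent each world by the point of 2^ω that lists their truth values. This representation is one-to-one on K. Each coordinate is eventually revealed: either the law appears in the data, or a Πₙ counterexample does.

The image of K is a Q-space. So, for any s, the worlds satisfying s and the worlds falsifying s each form a countable union of relatively closed sets. List all these closed sets. Guess the truth value belonging to the first one that has a member agreeing with the coordinates revealed so far. Each listed set that omits the actual world is eventually eliminated, so the guesses converge correctly. Combine the guesses for s ∈ H as in Theorem 1.

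(2) We use the worlds and the sentence s of Theorem 2. Take X ⊆ 2^ω of size 𝔮₀, with a subset A that is not F_σ in X. Let B = X − A. Identify each point x with the set

> {2k : x(k) = 1} ∪ {2k+1 : x(k) = 0}.

These sets are infinite, co-infinite and pairwise incomparable, so K(A,B) is n-separated. The sets {u ∈ X : F ⊆ u}, for finite F, form a clopen base for X.

We claim that for each n-law λ and each u ∈ X, some finite F ⊆ u *settles* λ. By this we mean that λ has the same truth value in all the worlds W⁰(v) and W¹(v) with F ⊆ v ∈ X.

Translate λ into the language with identity, the graph of f, and names for o and o′. Let q be the quantifier rank of the translation. We use two standard facts about Ehrenfeucht–Fraïssé games (see [9]). All sufficiently long directed cycles with one marked point are equivalent up to rank q. Equivalence up to rank q is also preserved by disjoint unions.

A winning strategy on two marked cycles extends to identical attached trees, by copying moves. So there is an even number M such that, for each of T = T(n,0) and T = T(n,1), the components Cₖ₊₁(T) with k ≥ M are all equivalent up to rank q.

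Let F = u ∩ [0,M). Any v ∈ X that includes F agrees with u below M. Beyond M, both W⁰(u) and W⁰(v) have infinitely many components with each of the two trees. Hence they agree about λ. By Lemma 1(a) and (d), W¹(v) agrees with them. This proves the claim.

Now suppose AE(Πₙ⁺,{s},K(A,B)). Repeat the proof of Lemma 2 with two changes.

- Choose F ⊆ a large enough to settle the laws in σ. These laws then hold in W¹(b).
- Choose G ⊆ b large enough to settle the laws in τ. These laws then hold in W⁰(a′).

The Πₙ data are handled as before. So (A,B) is locally tame, with witnesses Aᵢ and Fᵢ. The intersection of the closure of Aᵢ with {u ∈ X : Fᵢ ⊆ u} is closed, includes Aᵢ, and misses B. Hence A is F_σ in X, a contradiction.

(3) Smaller n-separated problems are solvable from Πₙ data, by Theorem 1. It remains to solve the problem of Theorem 2 from Πₙ⁺ data. In L3, every member of A\* includes the third copy of ω, and no member of B\* does. So s is false just in case λₖ is true for some k in that copy. Conjecture s until such a law appears, and conjecture nothing afterwards. □

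## 7. Locating the Threshold

The bounds of Section 3.4 leave 𝔮₁ somewhere between 𝔭 and 𝔮₀. We now give a condition, itself about induction, under which counterexamples occur at the very bottom of this interval.

Following Blass ([5], Section 10), a *predictor* consists of an infinite set D ⊆ ω and a function π on finite sequences of numbers. It *predicts* h ∈ ω^ω if h(m) = π(h↾m) for all but finitely many m ∈ D. The *evasion number* 𝔢 is the least size of a family whose members are not all predicted by one predictor. It is known that 𝔭 ≤ 𝔢 (see [5]).

**Theorem 5:** 𝔭 = min(𝔮₁, 𝔢). In particular, if 𝔭 < 𝔢, the threshold in Theorems 1 and 2 is exactly 𝔭.

Given a small family with infinite finite intersections, we use L4 repeatedly to bound the wait for a common element of any r suitably chosen members. A predictor then narrows the behavior of the family on certain intervals to at most r possibilities. We choose one common element from each of those intervals.

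*Proof:* Since 𝔭 ≤ 𝔮₁ and 𝔭 ≤ 𝔢, it suffices to find a pseudo-intersection for any family 𝓕 whose finite intersections are infinite and whose size is less than min(𝔮₁,𝔢). We may assume that 𝓕 contains the cofinite sets and is closed under finite intersections.

Call 𝒢 ⊆ 𝓕 *r-good* if each b ∈ 𝓕 has a finite subset that meets a₁ ∩ … ∩ aᵣ for all a₁, …, aᵣ ∈ 𝒢. We claim that, for each r, 𝓕 is the union of an increasing sequence of r-good families.

For r = 0, the intersection is ω, and 𝓕 itself is 0-good. Suppose that 𝓕₀ ⊆ 𝓕₁ ⊆ … are r-good, with union 𝓕. For a, b ∈ 𝓕 and k ∈ ω, define sets of finite subsets t of ω by

> U(a) = {t : t ⊈ a},
>
> V(b,k) = {t : t ⊆ b, and t meets every intersection of r members of 𝓕ₖ}.

Applying the r-goodness of 𝓕ₖ to a ∩ b shows that V(b,k) ⊈ U(a). So the sets U(a) and the sets V(b,k) form a proper pair of size less than 𝔮₁. By L4, 𝓕 is a union of families 𝒫₀, 𝒫₁, … with this property:

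> For all j, b and k, there is a finite S ⊆ V(b,k) such that each a ∈ 𝒫ⱼ includes some t ∈ S.

Finite unions of the 𝒫ⱼ retain the property, so we may assume that they increase.

The families 𝓕ₖ ∩ 𝒫ₖ increase to 𝓕, and each is (r+1)-good. To see this, let b ∈ 𝓕 and take S as above, with j = k. Its union is a finite subset of b. If a₀, …, aᵣ ∈ 𝓕ₖ ∩ 𝒫ₖ, then some t ∈ S is included in a₀, and this t meets a₁ ∩ … ∩ aᵣ. The claim follows.

For each a ∈ 𝓕, consider the function that sends r to the first place at which a enters the rth increasing sequence. Since |𝓕| < 𝔮₁ ≤ 𝔟, one function eventually dominates all of these. We thus obtain r-good families 𝒢(r) such that each a ∈ 𝓕 belongs to 𝒢(r) for all but finitely many r.

Set ℓ₀ = 0. Given ℓₘ, let rₘ = 2^ℓₘ. Choose ℓₘ₊₁ > ℓₘ so that Iₘ = [ℓₘ, ℓₘ₊₁) meets every intersection of rₘ members of 𝒢(rₘ). This is possible by goodness, applied to b = [ℓₘ, ∞).

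Code each a ∈ 𝓕 by the sequence of its traces a ∩ Iₘ. Since |𝓕| < 𝔢, one predictor (D,π) predicts all these sequences. At stage m, the past of such a sequence is determined by a subset of [0,ℓₘ). So at most rₘ different traces are predicted.

For each m ∈ D, retain those predicted traces that are traces of members of 𝒢(rₘ). By the choice of Iₘ, some yₘ ∈ Iₘ belongs to all the retained traces. For each a ∈ 𝓕 and all sufficiently large m ∈ D, the trace a ∩ Iₘ is both predicted and retained, so yₘ ∈ a. Hence {yₘ : m ∈ D} is a pseudo-intersection of 𝓕. □

The theorem has a consequence outside learning theory. Dow [8] constructed a model of ℵ₁ = 𝔭 < 𝔡𝔭 = ℵ₂, where 𝔡𝔭 is a cardinal satisfying 𝔡𝔭 ≤ 𝔮₁ ([3], Theorem 4; [2], Proposition 9). Banakh, Machura and Zdomskyy ask for the value of 𝔢 in this model ([3], Problem 1). By Theorem 5, it is ℵ₁. The same model shows that the threshold need not equal 𝔭 when the assumption 𝔭 < 𝔢 is dropped.

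## 8. Open Questions

Call a problem *critical* if it is unsolvable but every subproblem of smaller cardinality is solvable. For Πₙ data in a non-simple language, we have shown that 𝔮₁ is the least uncountable size of a critical problem. Which larger sizes occur? Must there be a critical problem of size 𝔠?

One can also count separately the worlds in which the hypothesis is true and those in which it is false. Theorems 1–3 determine when the Osherson–Weinstein condition suffices if the two bounds are equal, or if one of them is ℵ₀. We do not have an exact answer for two different uncountable bounds.

## 9. Conclusion

The countability assumption in the Osherson–Weinstein theorem can be weakened to the assumption that there are fewer than 𝔮₁ worlds. In a non-simple language, no larger bound will do. The threshold is the same for every such language and for every level Πₙ of the data. Quantifiers in the evidence thus enlarge the class of hypotheses that can be decided, but they do not change the size at which a world-by-world test stops guaranteeing a reliable method.
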